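# How inefficient can maximum likelihood be in high-dimensional robust regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unpenalized regression *M*-estimates when $p/n\to\kappa\in(0,1)$, the errors are symmetric and log-concave, and the predictors are Gaussian scale mixtures with identity covariance. For Gaussian predictors and double-exponential errors, El Karoui, Bean, Bickel, Lim and Yu found that least squares overtakes least absolute deviations, the maximum likelihood estimate, once $\kappa$ exceeds about 0.3. We determine how far this reversal can go. Consider the designs on which the limiting squared error of least squares is at most $V$ times its classical value. The largest ratio of the squared error of least absolute deviations to that of least squares is asymptotic to $\sqrt{\pi V/(24\log V)}$ as $V\to\infty$, uniformly for $\kappa$ bounded away from 1. For double-exponential errors, maximum likelihood can therefore be arbitrarily less efficient than least squares at every $\kappa>0$, although it is never more than twice as efficient. We find the corresponding sharp exponents for all $\ell_q$ losses, $1<q<\infty$. We also show that an even convex loss with a unique minimum and polynomial growth has a bounded worst-case ratio if and only if it is comparable to $x^2$ near the origin.

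prox function | relative efficiency | elliptical predictors

When the number $p$ of covariates is fixed, the asymptotic efficiency of a regression *M*-estimate relative to least squares depends only on the loss and the error distribution (1). It is largest for maximum likelihood. With double-exponential errors the maximum likelihood estimate is least absolute deviations (LAD), and it is twice as efficient as least squares.

El Karoui et al. (2) discovered that this picture changes when $p/n\to\kappa>0$. They derived a system of two equations for the limiting error and drew two conclusions from it. First, likelihood loses its privileged status: with Gaussian predictors and double-exponential errors, least squares beats LAD for $\kappa$ above roughly 0.3. Second, the geometry of the predictors matters: multiplying the Gaussian rows by independent scalars $\lambda_i$ changes the error even if the covariance stays the same.

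Much has been done since. The optimal loss for Gaussian predictors and log-concave errors was found in ref. 3. The system was established rigorously for Gaussian predictors in refs. 4 and 5, and its solvability was settled for Lipschitz losses in ref. 6. The closest work on geometry is that of El Karoui (7), who treats elliptical predictors rigorously for smooth losses with a ridge penalty, and of Adomaityte et al. (8), who study heavy-tailed $\lambda_i$ by the replica method. These papers compute the error for a given law of $\lambda_i$. To our knowledge, none determines how large the loss of efficiency can be as that law varies.

Other failures of robust estimates are known. Huber's estimates can break down in variance under contamination when $\kappa>0$ (9). High-breakdown estimates can be very inefficient on particular designs (10), and LAD is unstable at particular data sets (11). Least squares itself can have a peak in its risk at $p<n$ for mixture designs (12). In the setting below there is no contamination, the rows are independent and rotationally invariant, and all coefficients are affected alike.

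In this paper we compute worst-case relative efficiencies, in the spirit of Hodges and Lehmann (13), but over the geometry of the predictors with the error law held fixed. Under the assumptions of the next section, we find that (*i*) LAD can be arbitrarily worse than least squares at every $\kappa>0$, at a rate that we identify with its constant; (*ii*) the same is true of every $\ell_q$ loss with $q\ne2$, with sharp exponents; (*iii*) whether this can happen is decided by the behavior of the loss at the origin; and (*iv*) for double-exponential errors, smoothing the LAD loss cannot give both classical efficiency close to one and a moderate worst case.

The proofs rest on one observation. After a change of variables, the system of ref. 2 is linear in the law of the radii. Upper bounds then come from pointwise inequalities, and extremal designs need only three radii.

*Main Results* contains the statements, *Examples* describes the extremal designs, and *Derivation* contains the proofs.

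## Main Results

Let $Y_i=X_i'\beta_0+\epsilon_i$ and

$$\hat\beta\in\operatorname{argmin}_{\beta\in\mathbb R^p}\sum_{i=1}^n\rho(Y_i-X_i'\beta).\tag{1}$$

The following assumptions are in force throughout.

* The $\epsilon_i$ are i.i.d. with a symmetric log-concave density $f$ and variance $\sigma^2$.
* The loss $\rho$ is even and convex, vanishes only at 0, and grows at most polynomially. Its right derivative is $\psi$.
* $X_i=\lambda_i\mathcal X_i$, where the $\mathcal X_i$ are i.i.d. $\mathcal N(0,\mathrm{Id}_p)$ and the $\lambda_i$ are i.i.d. The three sequences are independent. The law of $\lambda_i$ has compact support in $(0,\infty)$ and satisfies $\mathbf E\lambda_i^2=1$. We call such a law a *geometry*.

Write $\operatorname{prox}_s(y)=\operatorname{argmin}_x\{\rho(x)+(x-y)^2/(2s)\}$. With $Z\sim\mathcal N(0,1)$ independent of $(\epsilon,\lambda)$ and $z=\epsilon+\lambda rZ$, the system of ref. 2 is

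$$\mathbf E\big[\operatorname{prox}_{c\lambda^2}'(z)\big]=1-\kappa,\qquad 
\mathbf E\big[\lambda^{-2}\big(z-\operatorname{prox}_{c\lambda^2}(z)\big)^2\big]=\kappa r^2.\tag{2}$$

**Proposition 1.** *For every $\kappa\in(0,1)$, system [2] has a solution with $r,c>0$. All such solutions have the same $r$, denoted $r_\rho$, and $\|\hat\beta-\beta_0\|\to r_\rho$ in probability as $p/n\to\kappa$.*

This is Result 1 of ref. 2. We claim no novelty for it. We include a proof, by the methods of refs. 5 and 6, because we need elliptical predictors, nonsmooth losses and no penalty at the same time.

Write $r_q$ for $r_\rho$ when $\rho(x)=|x|^q/q$. The classical value of $r_2^2$ is $\kappa\sigma^2$, so $r_2^2/(\kappa\sigma^2)$ is the variance inflation of least squares. It equals $1/(1-\kappa)$ for Gaussian predictors. Our object of study is

$$\Gamma_\rho(\kappa,V)=\sup\Big\{\frac{r_\rho^2}{r_2^2}\ :\ \text{geometries with } r_2^2\le V\kappa\sigma^2\Big\},\qquad V\le\infty .$$

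We write $\Gamma_q$ for the $\ell_q$ loss. In the opposite direction, the argument by Stam's inequality used in ref. 3 extends to all geometries and gives

$$r_\rho^2/r_2^2\ \ge\ 1/(\sigma^2I),\tag{3}$$

where $I$ is the Fisher information of $f$. For double-exponential errors the right side is $1/2$.

**Result 1 (LAD).** *Fix $f$ and $\kappa_0<1$. As $V\to\infty$, uniformly in $\kappa\in(0,\kappa_0]$,*

$$\boxed{\ \Gamma_1(\kappa,V)=(1+o(1))\sqrt{\frac{\pi V}{24\log V}}\ }$$

*Geometries with three atoms attain this asymptotically.*

Neither the rate nor the constant depends on $f$. In particular, it does not help LAD to be the maximum likelihood estimate. The uniformity in $\kappa$ has the following consequence.

**Corollary 1.** *Let $\kappa\to0$, and let the geometry depend on $\kappa$. If $r_2^2=o\big((\kappa\log(1/\kappa))^{1/3}\big)$, then $r_1\to0$. If $\delta_\kappa/(\kappa\log(1/\kappa))^{1/3}\to\infty$, there are geometries with $r_2^2\le\delta_\kappa$ and $r_1\to\infty$.*

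So, with double-exponential errors and identity covariance, the error of least squares can tend to zero while the error of maximum likelihood tends to infinity.

**Result 2 ($\ell_q$ losses).** *Fix $f$, $q\in(1,\infty)$ and $\kappa_0<1$. For all large $V$ and all $\kappa\in(0,\kappa_0]$,*

$$\Gamma_q(\kappa,V)\asymp\begin{cases}V^{1/q-1/2},&1<q\le2,\\ V^{1-2/q},&q\ge2,\end{cases}$$

*with constants depending only on $f$, $q$ and $\kappa_0$.*

**Result 3 (general losses).** *If*

$$0<\liminf_{x\to0}\frac{\rho(x)}{x^2}\le\limsup_{x\to0}\frac{\rho(x)}{x^2}<\infty,\tag{4}$$

*then $\sup_{\kappa\in(0,1)}\Gamma_\rho(\kappa,\infty)<\infty$. If [4] fails, then $\Gamma_\rho(\kappa,\infty)=\infty$ for every $\kappa\in(0,1)$.*

Rounding the corner of $|x|$ restores [4]. The last result shows that this has a price. For double-exponential errors, the classical (fixed $p$) efficiency of $\rho$ relative to maximum likelihood is $\operatorname{eff}(\rho)=(\mathbf E|\psi(\epsilon)|)^2/\mathbf E\psi(\epsilon)^2$.

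**Result 4 (a trade-off).** *There are absolute constants $m,\eta_0>0$ such that, for double-exponential errors, $0<\eta\le\eta_0$ and every $\kappa\in(0,1)$,*

$$\operatorname{eff}(\rho)\ge1-\eta\quad\Longrightarrow\quad\Gamma_\rho(\kappa,\infty)\ge m\,\big(\eta^2\log(1/\eta)\big)^{-1/4}.$$

## Examples

**Least Squares.** Here $\operatorname{prox}_s(y)=y/(1+s)$. System [2] is solved by $c=r_2^2/\sigma^2$ and the unique $r_2$ with

$$\mathbf E\,\frac{\lambda^2r_2^2}{\sigma^2+\lambda^2r_2^2}=\kappa.\tag{5}$$

**Median Regression.** The extremal geometry in Result 1 has three kinds of rows. A fraction $(1+o(1))\kappa$ are strong, with $\lambda^2\sim1/\kappa$. A fraction of order $\kappa/V$ are intermediate, with $\lambda^2$ of order $1/(\kappa V)$. The remaining rows have negligible $\lambda$.

The mechanism can be described informally. The strong rows form a nearly square matrix, which determines $\beta_0$ poorly in a few directions. Least squares lets the intermediate rows correct these directions, at the cost of leaving small residuals on the strong rows. LAD charges for small residuals linearly. It therefore keeps interpolating almost all the strong rows and makes little use of the intermediate ones.

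**Other Objective Functions.** The $\ell_{1.5}$ and $\ell_3$ losses mentioned in ref. 2 have worst-case ratios of order $V^{1/6}$ and $V^{1/3}$. Huber's loss and the logistic log-likelihood satisfy [4], so their worst-case ratios are finite. Among the densities proportional to $\exp(-|x|^q)$, $1\le q<\infty$, only the Gaussian has a maximum likelihood estimate with a finite worst-case ratio.

**Further Remarks.** These are worst-case statements, and the extremal geometries are tuned to $\kappa$. In all of them, $n$ tends to infinity first, with $\kappa$ and the geometry fixed. They concern the unweighted estimate [1], and do not cover weights that depend on $\|X_i\|$. We do not claim that the bound in Result 4 is sharp.

## Derivation

By rescaling we take $\sigma=1$. For random variables, $\|\cdot\|$ is the $L^2$ norm. Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $f$, $\rho$ and quantities declared fixed. They never depend on $\kappa$ or the geometry. Proposition 1 is proved last, independently of the rest.

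### A Linear Problem for the Radii

For $t,\gamma>0$, set

$$z=\epsilon+tZ,\qquad s=\gamma t^2,\qquad h=\operatorname{prox}_s,\qquad g(y)=y-h(y).$$

The functions $g$ and $h$ are odd, nondecreasing and 1-Lipschitz. Inside norms and expectations they are evaluated at $z$. Define

$$a(t)=\mathbf Eg'(z)\in(0,1),\qquad d(t)=\frac{\|g\|^2}{t^2},\qquad e(t)=a(t)-d(t),\qquad b(t)=\frac{t^2}{t^2+K^2}.$$

Given a solution of [2], let $\gamma=c/r^2$ and let $\nu$ be $1/\kappa$ times the law of $\lambda r$. Then [2] says

$$\int d\nu=1/\kappa,\qquad\int a\,d\nu=1,\qquad\int e\,d\nu=0.\tag{6}$$

Conversely, any $\gamma$ and any compactly supported $\nu$ on $(0,\infty)$ that satisfy [6] arise in this way, with $r_\rho^2=\kappa\int t^2d\nu$. By [5], the ratio $K=r_\rho/r_2$ and the inflation $v=r_2^2/\kappa$ are determined by

$$\int b\,d\nu=1,\qquad K^2v=\int t^2\,d\nu.\tag{7}$$

In upper bounds, $K$ denotes this ratio. In constructions it is a trial value, and $\int(b-a)\,d\nu>0$ implies $r_\rho/r_2>K$.

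To prove [3], let $I_t$ be the Fisher information of $z$. Integration by parts gives $a\le\|g\|\sqrt{I_t}$, that is, $a\le(d\cdot t^2I_t)^{1/2}$. By [6] and the Cauchy–Schwarz inequality, $\int t^2I_t\,d\nu\ge1$. Stam's inequality (14) states that $1/I_t\ge1/I+t^2$. Comparison with [7] gives $K^2\ge1/I$.

### Preliminary Estimates

Gaussian integration by parts gives $ta=\mathbf E[Zg]$ and $t(1-a)=\mathbf E[Zh]$. Since $g=tZ-(h-\epsilon)$, it follows that

$$t^2e=\mathbf E[g\,(h-\epsilon)]=t^2(1-a)-\|h-\epsilon\|^2,\tag{8}$$

$$a\le\|g\|/t,\qquad1-a\le\|h\|/t.\tag{9}$$

Because $g(y)\in s\,\partial\rho(h(y))$, we have for $x,y>0$

$$\min\{y/2,\ s\psi(y/2)\}\le g(y)\le s\psi(y),\tag{10}$$

$$y\le s\psi(x)\Rightarrow h(y)\le x,\qquad y\ge x+s\psi(x)\Rightarrow h(y)\ge x.\tag{11}$$

The density $f_t$ of $z$ is symmetric and unimodal, $a=-\int gf_t'$, and $|g|$ increases with $s$. Hence $a(t)$ is nondecreasing in $\gamma$.

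For $t\ge1$, all moments of $z/t$ are bounded and $f_t\gtrsim1/t$ on $[-2t,2t]$. The latter gives

$$a\gtrsim g(t)/t,\qquad1-a\gtrsim h(t)/t\qquad(t\ge1).\tag{12}$$

Now fix $\gamma$. As $t\to0$, [9] and [10] show that $a,e,b\to0$. As $t\to\infty$, $\|h\|$ stays bounded, because [11] gives $|h|\le1+|z|1_{|z|>s\psi(1)}$. By [8] and [9], $a,b\to1$ and $e\to0$.

**Lemma 1.** *Fix $T_0$. If $t\le T_0$ and $s\le1$, then $\gamma t^2\lesssim a\lesssim\gamma t$ and $d\lesssim\gamma^2t^2$. In particular, $e\ge a/2$ on $(0,T_0]$ when $\gamma$ is small enough.*

*Proof.* For $t\le T_0$, $f_t$ is bounded below on a fixed interval $[-x_0,x_0]$. So $a\gtrsim g(x_0)\gtrsim s$ by [10]. Also $\|g\|\le s\|\psi(|z|)\|\lesssim s$. Now use [9]. ∎

**Lemma 2.** *Let $\mu(y)=\mathbf E[\epsilon\mid z=y]$. There are $\theta,C_0>0$ such that, for $t\ge1$, we have $0\le\mu(y)\le C_0y/t^2$ on $[0,\theta t^2]$, and $\|\mu(z)\|\lesssim1/t$.*

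*Proof.* By symmetry,

$$\mu(y)=\frac{\mathbf E[\epsilon\sinh(\epsilon y/t^2)\exp(-\epsilon^2/2t^2)]}{\mathbf E[\cosh(\epsilon y/t^2)\exp(-\epsilon^2/2t^2)]}.$$

On $[0,\theta t^2]$ the numerator is at most $(y/t^2)\mathbf E[\epsilon^2\cosh(\theta\epsilon)]$, which is finite for small $\theta$ by log-concavity. The denominator is at least $\mathbf E\exp(-\epsilon^2/2)$. The bound on the norm follows because $P(|z|>\theta t^2)$ decays faster than any power of $t$. ∎

**Lemma 3.** *(a) Suppose $\liminf_{x\to0}\rho(x)/x^2>0$, and fix $\gamma_0>0$. For $\gamma\ge\gamma_0$ we have $\|h\|\lesssim1/t$ when $t\ge1$, and every solution of [6] has $K\lesssim1$.*

*(b) Suppose $\limsup_{x\to0}\rho(x)/x^2<\infty$. There is $\gamma_0>0$ such that every solution of [6] has $\gamma\ge\gamma_0$.*

*Proof.* (*a*) For some $m>0$, all subgradients of $\rho$ at $x\in(0,1]$ are at least $mx$. With [11], this gives

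$$|h|\le|z|/(ms)+|z|1_{|z|>ms}.$$

For $t\ge1$ we obtain $\|h\|\lesssim1/t$, and so $1-a\lesssim t^{-2}$. Also $a\gtrsim1$ for $t\ge1$, by [10] and [12]. For $t\le1$, Lemma 1 and monotonicity in $\gamma$ give $a\gtrsim t^2$. Thus $a/(1-a)\ge t^2/C^2$ for all $t$, that is, $a\ge t^2/(t^2+C^2)$. By [6] and [7], $K\le C$.

(*b*) It suffices to show that $e>0$ everywhere when $\gamma$ is small. For some $M$ we have $\psi(x)\le Mx$ on $[0,1]$, and therefore $h(y)\ge\min\{1,y/(1+Ms)\}$ for $y\ge0$. Decrease $\theta$ so that $2C_0\theta\le1$. If $T_0$ is large, $t\ge T_0$ and $\gamma$ is small, then

$$h(y)-\mu(y)\ge C_0y/t^2\qquad(0\le y\le\theta t^2).$$

In $t^2e=\mathbf E[g(h-\mu)]$, the region $|z|\le\theta t^2$ thus contributes at least a constant times $g(t)/t$, which comes from $t\le|z|\le2t$. By [10] and $s\le t^2$, we have $g(t)/t\gtrsim s/t^2$. The region $|z|>\theta t^2$ contributes at least

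$$-s\,\mathbf E\big[\psi(|z|)\,|\epsilon|\,1_{|z|>\theta t^2}\big]\ge-Cs/t^3.$$

Hence $e>0$ for $t\ge T_0$, after increasing $T_0$. Lemma 1 covers $t\le T_0$. ∎

### Building a Geometry from Two Radii

Subscripts $\pm$ denote evaluation at $t_\pm$.

**Lemma 4.** *Fix $\gamma$ and $K$. Suppose that $e_-<0<e_+$ and*

$$\frac{b_+-a_+}{e_+}>\frac{a_--b_-}{|e_-|}.\tag{13}$$

*Then for every $\kappa\in(0,1)$ there is a geometry with at most three atoms and $r_\rho>Kr_2$. If*

$$\kappa<\kappa_*:=\frac{|e_-|a_++e_+a_-}{|e_-|+e_+},$$

*it can be chosen so that also $K^2v\le1+\max_\pm t_\pm^2/a_\pm$.*

*Proof.* Put weights $w_\pm\propto1/|e_\pm|$ at $t_\pm$, normalized by $w_+a_++w_-a_-=1$. This measure satisfies [6] with $\kappa=\kappa_*$, and $\int(b-a)\,d\nu>0$ by [13].

For other $\kappa$, add an atom at $t_0$ and regard [6] as three linear equations for the three weights.

If $\kappa<\kappa_*$, let $t_0\to0$. The limiting equations are nonsingular, since $a_+e_--a_-e_+<0$. Their solution is $(w_+,w_-,1/\kappa-1/\kappa_*)$.

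If $\kappa>\kappa_*$, let $t_0\to\infty$. The limiting equations are nonsingular, since $(1-a_+)e_--(1-a_-)e_+<0$. Their solution is $(\vartheta w_+,\vartheta w_-,1-\vartheta)$, where $\vartheta=(1/\kappa-1)/(1/\kappa_*-1)\in(0,1)$.

In both cases the limiting weights are positive and $b(t_0)-a(t_0)\to0$. So for $t_0$ close enough to its limit, the exact weights are positive and $\int(b-a)\,d\nu>0$. In the first case, $\int t^2d\nu$ tends to $w_+t_+^2+w_-t_-^2\le\max_\pm t_\pm^2/a_\pm$. Now use [7]. ∎

We will check [13] mostly through two simple bounds. Since $e\le a$ and $a-b\le1-b\le K^2/t^2$,

$$\frac{b_+-a_+}{e_+}\ge\frac{b_+}{a_+}-1\quad\text{if }b_+\ge a_+,\qquad\qquad\frac{a_--b_-}{|e_-|}\le\frac{K^2}{t_-^2|e_-|}.\tag{14}$$

### Median Regression: Proof of Result 1

Here $g$ clips its argument at $\pm s$, and $a=P(|z|\le s)$. Put

$$u=\gamma t,\qquad a_0(u)=P(|Z|\le u),\qquad\zeta(u)=u\,\mathbf E(|Z|-u)_+.$$

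The function $x\mapsto P(|x+tZ|\le s)$ is largest at 0, and its second derivative is $O(t^{-2})$. Hence

$$a_0(u)-Ct^{-2}\le a\le a_0(u)\le\sqrt{2/\pi}\,u.\tag{15}$$

This function is also the derivative of the odd function $x\mapsto\mathbf Eg(x+tZ)$, so $\mathbf E[\epsilon g]\le a_0(u)$. By Jensen's inequality, $\mathbf E[gh]=s\,\mathbf E(|z|-s)_+\ge t^2\zeta(u)$. Then [8] gives

$$e\ge\zeta(u)-a_0(u)/t^2.\tag{16}$$

We also use that $a_0(u)\le C_1\zeta(u)$ for $u\le1$, with an absolute constant $C_1$, and that $1-a_0(u)\lesssim\zeta(u)$ for $u\ge1$.

**Upper bound.** Take any sequence of values of $\kappa$ and geometries along which $K\to\infty$. We will show that

$$v\ge(96/\pi-o(1))\,K^4\log K.\tag{17}$$

Inverting [17] gives the upper bound in Result 1, uniformly in $\kappa\in(0,1)$.

By Lemma 3(*a*), $\gamma\to0$. Let

$$L=\{t:u\le1\},\qquad H=\{t:u>1\},\qquad S=\int_Ht^{-2}d\nu.$$

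Fix $T_0=\sqrt{2C_1}$. On $L$ we have $e\gtrsim a>0$, by Lemma 1 for $t\le T_0$ and by [15] and [16] for $t\ge T_0$. Since $\int e\,d\nu=0$, we get $S>0$, and [16] gives

$$\int_Le\,d\nu+\int_H\zeta(u)\,d\nu\le S.\tag{18}$$

Let $M=\sup_Lb/e$. For $t\le T_0$, Lemma 1 gives $b/e\lesssim1/(\gamma K^2)$. For $T_0\le t\le1/\gamma$, [16] gives

$$\frac be\le\frac{2Kt}{t^2+K^2}\cdot\frac1{2\gamma K\,(1-C_1/t^2)\,\mathbf E(|Z|-u)_+}.$$

So $M\lesssim1/(\gamma K)$. The first factor is at most 1, and it is small unless $t$ is of order $K$. Since $\mathbf E|Z|=\sqrt{2/\pi}$, it follows that

$$M\le(1+o(1))\frac{\sqrt{\pi/8}}{\gamma K}\qquad\text{if }\gamma K\to0.\tag{19}$$

By [15] and [18], $\int_H(1-a)\,d\nu\le CS$. Using $\int(b-a)\,d\nu=0$ and [18] again,

$$\frac{K^2S}{1+\gamma^2K^2}\le\int_H(1-b)\,d\nu=\int_H(1-a)\,d\nu+\int_L(b-a)\,d\nu\le(C+M)S.$$

Since $K^2/(1+\gamma^2K^2)\to\infty$, we must have $M\to\infty$, and hence $\gamma K\to0$. Then [19] applies and yields

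$$1/\gamma\ge(1-o(1))\sqrt{8/\pi}\,K^3.\tag{20}$$

It remains to locate the mass of $\nu$. On $H$ we have $a\ge1/2$ by [15], so $\nu(H)\le2$ and $S\le2\gamma^2$. By [18], $\int_La\,d\nu\lesssim\gamma^2$. Fix $\delta\in(0,1)$ and let $U=2(1-\delta)\sqrt{\log(1/\gamma)}$. For $1\le u\le U$,

$$\zeta(u)\gtrsim P(|Z|>U)=\gamma^{2(1-\delta)^2+o(1)}.$$

So [18] implies $\nu\{1<u\le U\}\to0$. Since $\int a\,d\nu=1$, we conclude that $\nu\{u>U\}\ge1-o(1)$. By [7] and [20],

$$K^2v\ge(1-o(1))\frac{U^2}{\gamma^2}\ge(1-o(1))\,4(1-\delta)^2\cdot\frac8\pi K^6\cdot3\log K.$$

As $\delta$ is arbitrary, [17] follows.

**Lower bound.** Fix $\delta\in(0,1)$, let $K\to\infty$, and choose

$$\gamma=(1-\delta)\sqrt{\pi/8}\,K^{-3},\qquad t_+=K,\qquad t_-=\frac{2(1+\delta)\sqrt{\log(1/\gamma)}}{\gamma}.$$

By [15] and [16], $a_+\asymp e_+\asymp K^{-2}$. As $b_+=1/2$, [15] also gives $b_+/a_+\ge K^2/(1-\delta)$.

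At $t=t_-$,

$$1-a\le P(|Z|>u-1)+P(|\epsilon|>t)\le\gamma^{2(1+\delta)^2+o(1)}=o(t^{-2}),$$

$$\|h\|\le t\,\|(|Z|-u+1)_+\|+\|(|\epsilon|-t)_+\|\to0.$$

By [8], $t_-^2e_-\to-1$. So [14] shows that [13] holds for large $K$.

Moreover $|e_-|/e_+\to0$ and $a_-\to1$, so $\kappa_*\to1$. For large $K$, Lemma 4 therefore gives, for every $\kappa\le\kappa_0$, a geometry with $r_1>Kr_2$ and

$$v\le(1+o(1))\frac{t_-^2}{K^2}=(1+o(1))\Big(\frac{1+\delta}{1-\delta}\Big)^2\frac{96}{\pi}K^4\log K.$$

The $o(1)$ terms do not depend on $\kappa$. Solving for $K$ and letting $\delta\to0$ finishes the proof. ∎

*Proof of Corollary 1.* We have $r_1^2=\kappa vK^2$. In the geometries that attain Result 1, [17] forces $v\gtrsim V$. So for large $V$, the supremum of $r_1^2$ over geometries with $v\le V$ is of order $\kappa V^{3/2}/\sqrt{\log V}$. This expression is of order 1 at $V_\kappa=\kappa^{-2/3}(\log(1/\kappa))^{1/3}$. It tends to 0 if $V/V_\kappa\to0$, and to infinity if $V/V_\kappa\to\infty$. ∎

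### General Losses: Proofs of Results 3 and 4

*Proof of Result 3.* Under [4], Lemma 3(*b*) bounds $\gamma$ below, and Lemma 3(*a*) then bounds $K$ above, uniformly in $\kappa$.

Suppose that [4] fails, and fix any $K$. We verify the hypotheses of Lemma 4. Given a sequence $x_k\downarrow0$, put

$$m_k=\psi(x_k)/x_k,\qquad t_k=(x_k\psi(x_k))^{-1/2}\to\infty.$$

At $t=t_k$ we have $t_kx_k=m_k^{-1/2}$ and $s\psi(x_k)=\gamma t_km_k^{1/2}$.

*Case 1: $\liminf\rho(x)/x^2=0$.* Since $\psi(x)\le\rho(2x)/x$, we can arrange that $m_k\to0$. Holding $s=1$ and letting $t\to0$ makes $d\to\infty$. So we can fix $\gamma$ and $t_-$ with $d_->3a_-$. Then $e_-<0$, and the right side of [13] is below $1/2$.

By [11], $h(t_k)\ge x_k$ for large $k$. By [12], $t_k^2(1-a(t_k))\gtrsim m_k^{-1/2}\to\infty$. Since $\|h\|$ stays bounded, [8] gives $e\sim1-a$ at $t_k$. Also $b-a\sim1-a$, because $1-b\le K^2/t^2$. With $t_+=t_k$, the left side of [13] tends to 1.

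*Case 2: $\liminf\rho(x)/x^2>0$ and $\limsup\rho(x)/x^2=\infty$.* Since $\psi(x)\ge\rho(x)/x$, we can arrange that $m_k\to\infty$. Take $t_+=1$. By Lemma 1, we can fix $\gamma$ so small that $e_+>0$ and $b_+/a_+-1>2K^2$.

At $t=t_k$, [11] gives $t|h|\le m_k^{-1/2}$ on the event $|z|\le\gamma tm_k^{1/2}$, whose probability tends to 1. So $th\to0$ in probability. By Lemma 3(*a*), $th$ is bounded in $L^2$. Therefore $t^2(1-a)=\mathbf E[Z\cdot th]\to0$ and $\|h\|\to0$. By [8], $t_k^2e(t_k)\to-1$. With $t_-=t_k$ and $k$ large, [14] gives [13]. ∎

*Proof of Result 4.* All constants in this proof are absolute, and $\eta$ is small. Multiply $\rho$ by a constant so that $\mathbf E\psi(|\epsilon|)=1$. Then $\operatorname{var}\psi(|\epsilon|)\le2\eta$, and so $P(\psi(|\epsilon|)<1/2)\le8\eta$. Since $P(|\epsilon|\le9\eta)\ge9\eta$, we get $\psi(9\eta)\ge1/2$. Choose

$$t_+=1,\qquad t_-=\frac1{100\eta},\qquad\gamma=\frac{12\sqrt{\log(1/\eta)}}{t_-}.$$

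The density of $\epsilon+Z$ is at most $Cf$, so $\|g\|\le C\gamma$ at $t_+$. With [9], [10] and [12], this gives $a_+\asymp\gamma$ and $d_+\lesssim\gamma^2$. In particular $e_+>0$.

At $t=t_-$, [11] gives $|h|\le9\eta$ unless $|z|>s/2=6t\sqrt{\log(1/\eta)}$. This event has probability $O(\eta^{12})$. By Hölder's inequality, $\|h\|\le9\eta+O(\eta^2)$. By [8] and [9], $t_-^2e_-\le-1/2$.

By [14], condition [13] holds as soon as $1/(C\gamma(1+K^2))-1>2K^2$. This allows $K^2\asymp\gamma^{-1/2}$, and Lemma 4 gives the claim. ∎

### The $\ell_q$ Losses: Proof of Result 2

The case $q=2$ is trivial. Let $\alpha=1/(q-1)$ and $\omega=\gamma t^q$. For $y>0$, the number $x=h(ty)/t$ solves $x+\omega x^{q-1}=y$. Hence

$$g(ty)\le t\min\{y,\omega y^{q-1}\},\qquad h(ty)\le t\min\{y,(y/\omega)^\alpha\},$$

and both bounds are attained up to constants at $y=1$. By [9] and [12], for $t\ge1$,

$$a\asymp\|g\|/t\asymp\min\{1,\omega\},\qquad1-a\asymp\|h\|/t\asymp\min\{1,\omega^{-\alpha}\}.\tag{21}$$

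Also $\mathbf E[gh]\gtrsim g(t)h(t)\gtrsim t^2a(1-a)$. By Lemma 2, $\mathbf E[\epsilon g]=\mathbf E[\mu g]\lesssim a$. So [8] gives, for some $m>0$,

$$e\ge m\,a(1-a)-Ca/t^2\qquad(t\ge1).\tag{22}$$

For the upper bounds we may assume that $K$ is large. We will use the following form of $\int(b-a)\,d\nu=0$:

$$\int a(1-b)\,d\nu=\int b(1-a)\,d\nu.\tag{23}$$

**Upper bound for $1<q<2$.** By Lemma 3(*a*), $\gamma$ is small. Let $T=\gamma^{-1/(2-q)}$. For $t\ge1$, [21] gives

$$t^2(1-a)\asymp\min\{t^2,(T/t)^{(2-q)\alpha}\}.\tag{24}$$

By [22], [24] and Lemma 1, we can fix $\delta>0$ such that $e\gtrsim a(1-a)$ for all $t\le\delta T$. Let $H=\{t>\delta T\}$ and $S=\int_Ht^{-2}d\nu$. From $\int e\,d\nu=0$ and [22],

$$0<\int a(1-a)\,d\nu\lesssim S.\tag{25}$$

On $H$ we have $a\ge1/2$, so $S\lesssim T^{-2}$, and the left side of [23] is $\gtrsim S\min\{K^2,T^2\}$.

Lemma 1 and [21] give $b/a\lesssim1+1/(\gamma K^q)$ for all $t$; here we use $b\le\min\{1,(t/K)^2\}\le(t/K)^q$. So by [25], the right side of [23] is $\lesssim S(1+1/(\gamma K^q))$. Since $T^2\ge\gamma^{-2}$ is much larger than $1/\gamma$, we conclude that $K^{2+q}\lesssim1/\gamma$.

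For a small constant $\delta'$ and large $T$, [21] and Lemma 1 give $1-a\gtrsim\delta'^{-q\alpha}T^{-2}$ on $t\le\delta'T$. By [25], we can fix $\delta'$ so that $\int_{t\le\delta'T}a\,d\nu\le1/2$. Thus $\nu\{t>\delta'T\}\ge1/2$, and $K^2v\gtrsim T^2$. It follows that $v\gtrsim K^{4q/(2-q)}$, that is, $K^2\lesssim v^{1/q-1/2}$.

**Lower bound for $1<q<2$.** Take $\gamma=\delta K^{-2-q}$, $t_+=K$ and $t_-=AT$, with $T$ as above and $K$ large. By [21] and [22], $a_+\asymp e_+\asymp\delta K^{-2}$. Fix $\delta$ so small that $b_+/a_+-1>2K^2$.

By [24], we can fix $A$ so large that $t_-^2(1-a_-)\le1/4$. Then $\|h\|\to0$ at $t_-$ by [21], and [8] gives $-2\le t_-^2e_-\le-1/2$. So [13] holds by [14].

Since $T\gtrsim K^3$, we have $|e_-|/e_+\to0$ and $\kappa_*\to1$. Lemma 4 gives $r_q>Kr_2$ with $v\lesssim T^2/K^2\asymp K^{4q/(2-q)}$.

**Upper bound for $q>2$.** Let $q'=q\alpha\in(1,2)$ and $T=K^{2/(2-q')}$. By Lemma 3(*b*), $\gamma$ is bounded below. By monotonicity in $\gamma$, Lemma 1 and [21],

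$$a/(1-a)\gtrsim\min\{t^2,t^{q'}\}.$$

Since $b/(1-b)=t^2/K^2$, we can fix $\delta>0$ such that $b(1-a)\le a(1-b)/2$ for $t\le\delta T$. Then [23] and $\int b\,d\nu=1$ give

$$\int_{t\le\delta T}a(1-b)\,d\nu\le2\int_{t>\delta T}b(1-a)\,d\nu\lesssim T^{-q'}=K^2/T^2.$$

For a constant $\delta'\le\delta$ and large $K$, we have $1-b\ge K^2/(2\delta'^2T^2)$ on $t\le\delta'T$. So we can fix $\delta'$ such that $\int_{t\le\delta'T}a\,d\nu\le1/2$. As before, $K^2v\gtrsim T^2$. This says that $K^2\lesssim v^{2/q'-1}=v^{1-2/q}$.

**Lower bound for $q>2$.** Fix $\gamma$ and $t_-$ with $d_->3a_-$, as in Case 1 of Result 3. The right side of [13] is then below $1/2$. Take $t_+=AT$, with $T=K^{2/(2-q')}$.

By [21], we can fix $A$ so that $t_+^2(1-a_+)\ge4K^2$. Also $\|h\|\to0$ at $t_+$ as $K\to\infty$. By [8], $0<e_+\le1-a_+$, while $b_+-a_+\ge\frac34(1-a_+)$. So [13] holds.

Since $e_+\to0$ and $a_+\to1$, we have $\kappa_*\to1$. Lemma 4 gives $r_q>Kr_2$ with $v\lesssim T^2/K^2$, which matches the upper bound. ∎

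### Validity of the System: Proof of Proposition 1

We use the Hilbert space formulation of Bellec and Koriyama (6) and Gaussian comparison as in ref. 5. For square-integrable functions $W$ of $(\epsilon,\lambda,Z)$, define

$$F(x,W)=\mathbf E\rho\big(\epsilon+\lambda(xZ-W)\big),\qquad\Phi(x)=\min_{\|W\|\le x\sqrt\kappa}F(x,W)\quad(x\ge0).$$

The functional $F$ is convex and lower semicontinuous.

**Existence.** Let $Z_M$ be $Z$ clipped at $\pm M$, with $M$ so large that $\mathbf E[ZZ_M]>\sqrt\kappa$. On the feasible cone $\|W\|\le x\sqrt\kappa$,

$$M\,\mathbf E|xZ-W|\ge x(\mathbf E[ZZ_M]-\sqrt\kappa).$$

Since $\rho$ grows at least linearly, $F$ is coercive on this cone and has a minimizer $(r,W)$. Along $W=x\sqrt\kappa\,\lambda\psi(\epsilon)/\|\lambda\psi(\epsilon)\|$, the derivative of $F$ at $x=0$ is $-\sqrt\kappa\|\lambda\psi(\epsilon)\|<0$. So $r>0$.

Slater's condition holds, so $(r,W)$ minimizes $F+\ell(\|W\|-x\sqrt\kappa)$ without constraint, for some $\ell\ge0$. If $\ell=0$, then $W=rZ+\epsilon/\lambda$, which is infeasible. Hence $\ell>0$ and $\|W\|^2=\kappa r^2$.

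The norm is differentiable at $W$, so $W$ also minimizes $F(r,\cdot)+\|\cdot\|^2/(2c)$ with $c=\|W\|/\ell$. Pointwise minimization gives

$$\lambda W=z-\operatorname{prox}_{c\lambda^2}(z),\qquad z=\epsilon+\lambda rZ.\tag{26}$$

Moving $(x,W)$ in the direction $(1,Z)$ leaves $F$ unchanged. Stationarity in this direction gives $\mathbf E[ZW]=\kappa r$. After Gaussian integration by parts, the equations $\mathbf E[ZW]=\kappa r$ and $\|W\|^2=\kappa r^2$ are exactly [2].

**Uniqueness.** Let $(r,c)$ be any solution of [2]. Define $W$ by [26], and put $R=z-\lambda W$. Then $W/(c\lambda)\in\partial\rho(R)$. For feasible $(x,\tilde W)$, the subgradient inequality gives

$$F(x,\tilde W)-F(r,W)\ge(\kappa xr-\mathbf E[W\tilde W])/c\ge0.$$

Equality throughout forces $\tilde W=(x/r)W$. It also forces $W/(c\lambda)\in\partial\rho(\tilde R)$ almost surely, where $\tilde R=(1-x/r)\epsilon+(x/r)R$. Since $W$ has the strict sign of $z$, this requires $z\tilde R\ge0$ almost surely. For $x\ne r$ that is impossible: when $z$ is small and positive, $R$ is small, while $\epsilon$ takes both signs. So $r$ is the unique minimizer of $\Phi$.

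**Convergence.** We may take $\beta_0=0$. Let $Z_1,\dots,Z_n$ be i.i.d. $\mathcal N(0,1)$ and let $\xi\sim\mathcal N(0,\mathrm{Id}_p)$, all independent. Define the convex function

$$\Phi_n(x)=\min_{\|w\|\le x\|\xi\|}\frac1n\sum_i\rho\big(\epsilon_i+\lambda_i(xZ_i-w_i)\big).$$

Fix $x>0$. By the multiplier argument above, the minimizer $W$ defining $\Phi(x)$ has norm $x\sqrt\kappa$ and has the form [26], with $x$ in place of $r$ and some $c>0$. Let $W_i$ be its value at $(\epsilon_i,\lambda_i,Z_i)$.

The vector $((1-\delta)W_i)_i$ is feasible with probability tending to 1, which bounds $\Phi_n(x)$ above. Weak duality with the penalty $(\|w\|^2-x^2\|\xi\|^2)/(2cn)$ bounds it below. By the law of large numbers, and letting $\delta\to0$, we get $\Phi_n(x)\to\Phi(x)$ in probability.

We now use the convex Gaussian min-max theorem (ref. 15, Theorem 3, which builds on ref. 16). Let $G$ be a standard Gaussian $n\times p$ matrix, let $A$ and $B$ be compact, and let $k$ be continuous. Put

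$$\mathcal P=\min_{\beta\in A}\max_{y\in B}\{y'G\beta+k(\beta,y)\},\qquad
\mathcal Q=\min_{\beta\in A}\max_{y\in B}\Big\{\|\beta\|\sum_iZ_iy_i+\|y\|\,\xi'\beta+k(\beta,y)\Big\}.$$

The theorem states that $P(\mathcal P<\tau)\le2P(\mathcal Q\le\tau)$. If $A$ and $B$ are convex and $k$ is convex–concave, it also states that $P(\mathcal P>\tau)\le2P(\mathcal Q\ge\tau)$.

Apply it conditionally on $(\epsilon_i,\lambda_i)_{i\le n}$, with

$$k=\sum_i\{y_i\epsilon_i/\lambda_i-\rho^*(y_i/\lambda_i)\},\qquad A=\{\beta:\|\beta\|\in J\},\qquad B=\{y:|y_i|\le M\lambda_i\ \forall i\}.$$

Here $\rho^*$ is the convex conjugate, $J$ is a compact interval, and $M$ is interior to the domain of $\rho^*$.

The restriction to $B$ replaces $\rho$ by its $M$-Lipschitz envelope. For that loss, $\mathcal P$ has the law of the minimum over $A$ of the objective in [1]. Minimizing over the direction of $\beta$, writing $-x\|\xi\|\|y\|=\min_{\|w\|\le x\|\xi\|}(-y'w)$, and using the minimax theorem gives $\mathcal Q=n\min_J\Phi_n$. As $M$ increases, the envelopes increase to $\rho$ uniformly on compact sets. So both probability inequalities hold for $\rho$ itself.

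Finally, fix $\delta\in(0,r)$ and let $3\tau=\min_\pm\Phi(r\pm\delta)-\Phi(r)>0$. With probability tending to 1, the objective in [1], divided by $n$, has two properties:

* its minimum over $\|\beta\|\le r$ is at most $\Phi(r)+\tau$;
* it is at least $\Phi(r)+2\tau$ on the ball $\|\beta\|\le r-\delta$ and on the sphere $\|\beta\|=r+\delta$.

For the smaller ball we used the convexity of $\Phi_n$. Since the objective is convex, every minimizer has norm within $\delta$ of $r$. ∎
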